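# On the Cost of Computing the Weight Density of L₂-Regularized Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

On sparse data, the optimum of an L₂-regularized support vector machine (SVM) may have many zero weights. Existing work bounds the fraction of nonzero weights, called the density, but does not determine it. We ask how much time is needed to determine it. For the squared hinge loss with fixed regularization, instances of bounded norm, and $N$ stored feature values, we show that an integer version of dual coordinate descent finds the exact zero pattern in $O(N^2\log N)$ time and linear memory. We then prove that the exponent is optimal under the $k$-Cycle Hypothesis. Even telling a density of at most 1% from one of at least 99% takes $N^{2-o(1)}$ time, on well-conditioned two-valued data that can be trained in nearly linear time. More generally, resolving weights and margins to $B=N^\gamma$ bits takes $N^{1+\gamma\pm o(1)}$ time for every $0<\gamma\le1$. After a small random perturbation of the feature values, nearly linear time suffices.

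## 1 INTRODUCTION

Linear classifiers are a standard tool for large sparse data because they are cheap to train. Given instances $x_i\in\mathbb R^n$ with labels $y_i=\pm1$, write $z_i=y_ix_i$. The L2-loss SVM solves

$$w^*=\arg\min_w\ \frac12w^Tw+C\sum_{i=1}^{\ell}\max(0,1-z_i^Tw)^2,\tag{1}$$

and the L1-loss SVM omits the square. We call $z_i^Tw^*$ the *margin* of instance $i$. The *density* of $w^*$ is its fraction of nonzero components.

Moore and DeNero (2011) noted that a feature has weight zero if it occurs only in instances of margin greater than one. Lin et al. (2026) showed that this happens for up to about 40% of the features in common data sets, and that some solvers lose these zeros. Because they treat $w^*$ as unavailable, they certify only an upper bound on its density. Their test uses the duality gap, as in safe screening (Fercoq et al., 2015), to identify instances whose margin exceeds one by a tolerance $\Delta$. They also report that thresholding a numerical solution does not separate true zeros from small weights.

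Thus two tasks should be distinguished.

- **Training:** find a vector within inverse-polynomial distance of $w^*$. For fixed $C$ and normalized instances, this takes nearly linear time.
- **Measuring the density:** find how many components of $w^*$ itself are nonzero.

The second task has a polynomial-time solution, since convex quadratic programs can be solved exactly (Kozlov et al., 1980). For large data, however, the degree of the polynomial matters. This leads to two research questions.

(RQ 1) How fast can the exact density be computed, and is long-integer arithmetic needed?

(RQ 2) Is a rough estimate of the density as cheap as training?

Let $N$ be the number of stored feature values, let $r=\min(\ell,n)$, and let $\kappa=1+2C\max_i\|x_i\|^2$. For normalized instances and $C=1$, we have $\kappa=3$. Our answers are as follows.

- **An exact algorithm.** The zero pattern of $w^*$ can be found in $O(\kappa Nr\log N)$ expected time, using $O(N)$ integers of $O(\log N)$ bits. Running coordinate descent with sufficiently long numbers instead costs a further factor of about $r$ in time and memory.
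- **A matching lower bound.** Under the $k$-Cycle Hypothesis, estimating the density to within any constant additive error below $1/2$ takes $N^{2-o(1)}$ time, even for constant $\kappa$. The bound is also tight at intermediate precisions: each further bit of resolution costs essentially one pass over the data.

Earlier negative results concern other sources of difficulty. Bastounis et al. (2023) show that the support of the Lasso cannot always be computed from inexact input, whereas our input is exact. Backurs et al. (2017) give conditional quadratic lower bounds for training kernel SVMs, whereas our problems are linear and easy to train.

**Paper organization** Section 2 gives a motivating example. Section 3 presents the algorithm and Section 4 the lower bound. Section 5 treats perturbed data, and Section 6 concludes. Proofs are in Appendix A.

## 2 A FIRST EXAMPLE: THE ROUNDED OPTIMUM CAN HAVE THE WRONG DENSITY

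Let $C=1$, and let $e_j$ be the $j$-th unit vector. Take the positive instance $e_1$. For each $j<n$, take the instance $e_j+e_{j+1}$ once with each label. If all margins are below one, the objective in (1) equals, up to a constant,

$$\tfrac12\|w\|^2+(1-w_1)^2+2\sum_{j<n}(w_j+w_{j+1})^2 .$$

With $v_j=(-1)^{j-1}w_j$, its stationary point satisfies

$$7v_1-4v_2=2,\qquad 9v_j=4(v_{j-1}+v_{j+1})\ \ (1<j<n),\qquad 5v_n=4v_{n-1}.$$

Backward induction gives $v_{j-1}\ge\frac54v_j>0$, and then $v_1\le 2/3$. All margins are therefore below one, and this point is $w^*$.

The density is 100%. Yet $|w_j^*|\le(4/5)^{j-1}$, so all weights after the first 3,400 round to zero in double precision. For $n=10^6$, even the correctly rounded optimum has density below 0.4%.

Such weights have no practical effect on prediction. However, equally small quantities can decide whether an instance is a support vector, and this is what makes the density expensive.

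## 3 AN EXACT ALGORITHM WITH SHORT INTEGERS

### 3.1 Preliminary: Optimality Conditions and Cost Model

Let $Z$ have rows $z_i^T$, let $e$ be the vector of ones, and put $\sigma=1/(2C)$ and $\overline Q=ZZ^T+\sigma I$. The dual of (1) minimizes $\frac12\alpha^T\overline Q\alpha-e^T\alpha$ over $\alpha\ge0$. Its solution is characterized by

$$\alpha^*\ge0,\qquad \overline Q\alpha^*-e\ge0,\qquad \alpha_i^*(\overline Q\alpha^*-e)_i=0\quad\forall i.\tag{2}$$

We have $w^*=Z^T\alpha^*$ and $\alpha_i^*=2C\max(0,1-z_i^Tw^*)$. If $\alpha_i^*=0$, the margin of instance $i$ is $1+(\overline Q\alpha^*-e)_i$. For L1-loss, any $\alpha^*\le Ce$ that satisfies (2) with $\sigma=0$ is dual optimal, and again $w^*=Z^T\alpha^*$.

Multiplying the data by $c>0$ and dividing $C$ by $c^2$ divides $w^*$ by $c$. It preserves the margins and $\kappa$. Hence a common denominator in the data can be absorbed into $C$.

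We count operations on words of $O(\log N)$ bits and assume $\ell,n\le N$. In this section, $Z$ is an integer matrix, $2C=a/b$ with positive integers $a,b$, and all these integers are bounded by $N^{O(1)}$. Define

$$M=bI+aZZ^T,\qquad P=\max_iM_{ii}=\kappa b.$$

Then $\xi^*=\alpha^*/(2C)$ minimizes $\frac12\xi^TM\xi-be^T\xi$ over $\xi\ge0$.

### 3.2 Coordinate Descent with Doubling and Freezing

We modify the dual coordinate descent method of Hsieh et al. (2008). At stage $t$, the method follows an integer vector $u\approx2^t\xi^*$, together with

$$g=Mu-2^tbe\qquad\text{and}\qquad\omega=Z^Tu.$$

Each stage doubles these vectors and repairs the error by integer coordinate steps. This is a form of iterative refinement, which Wan (2006) used to solve linear systems exactly and Weber et al. (2019) used for quadratic programs.

An entry whose limit is zero stays polynomially bounded, while every other entry grows like $2^t$. Once an entry passes a threshold $\Theta$, we know that its limit is nonzero, and its value no longer affects any update. We then *freeze* it, that is, replace it by a flag.

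**Algorithm 1** Integer dual coordinate descent

– Set $u=0$, $g=-be$, $\omega=0$.

– For $t=1,\dots,T$:

1. Double the unfrozen entries of $u,g,\omega$. Set $d=0\in\mathbb Z^\ell$ and $v=0\in\mathbb Z^n$.
2. Repeat $\lceil3\kappa\ell\rceil$ times:
   - Draw $i$ uniformly from $\{1,\dots,\ell\}$.
   - If $g_i$ is frozen, set $s=-(u_i+d_i)$. Otherwise set $s=-\operatorname{round}\big((g_i+bd_i+az_i^Tv)/M_{ii}\big)$.
   - If $u_i$ is unfrozen, set $s\leftarrow\max(s,-(u_i+d_i))$.
   - Set $d_i\leftarrow d_i+s$ and $v\leftarrow v+sz_i$.
3. Add $d$, $bd+aZv$ and $v$ to the unfrozen entries of $u$, $g$ and $\omega$, respectively. Freeze all entries of absolute value above $\Theta$.

– Return $\mathcal J=\{j:\omega_j\text{ is frozen}\}$ and $\mathcal I=\{i:g_i\text{ is frozen}\}$.

The following guarantee is proved in Appendix A.1.

**Theorem 3.1.** *Let $0\le B\le N^{O(1)}$. With suitable $T=B+O(\log N)$ and $\Theta=N^{O(1)}$, Algorithm 1 uses $O(N)$ words and $O(\kappa N(B+\log N))$ expected time. With probability at least $1-1/N$,*

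$$\{j:|w_j^*|\ge2^{-B}\}\subseteq\mathcal J\subseteq\{j:w_j^*\ne0\},$$

$$\{i:z_i^Tw^*\ge1+2^{-B}\}\subseteq\mathcal I\subseteq\{i:z_i^Tw^*>1\}.$$

*For $B=\lceil r\log_2(\ell P)\rceil$, all these inclusions are equalities. Thus the exact density is obtained in $O(\kappa Nr\log N)$ expected time.*

## 4 THEORETICAL ANALYSIS: WHY IS A ROUGH ESTIMATE NO CHEAPER?

### 4.1 The Lower Bound

Fix $0<\delta<1/2$. We call a data set

- *$B$-sparse* if at least $(1-\delta)n$ features occur only in instances of margin at least $1+2^{-B}$;
- *$B$-dense* if at least $(1-\delta)n$ weights satisfy $|w_j^*|\ge2^{-B}$.

The density is at most $\delta$ in the first case and at least $1-\delta$ in the second. We use the following assumption from fine-grained complexity (Ancona et al., 2019).

**$k$-Cycle Hypothesis.** *For every $\eta>0$ there is a $k$ such that no randomized algorithm detects a cycle of length $k$ in a directed graph with $m$ edges in $O(m^{2-\eta})$ time.*

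A directed graph is *$k$-circle-layered* if its vertices are partitioned into $V_0,\dots,V_{k-1}$ and every edge goes from some $V_i$ to $V_{i+1\bmod k}$. For fixed $k$, color coding reduces $k$-cycle detection to $O(\log m)$ subgraphs of this form (Lincoln et al., 2018, Lemma 2.2). We assume that there are no isolated vertices.

Our reduction, proved in Appendix A.4, is unconditional.

**Theorem 4.1.** *Fix L1- or L2-loss, a rational $C>0$, and $\delta$. There are a rational $c>0$ and an integer $d_0$ with the following property. Call a data set* plain *if its feature values lie in $\{0,c\}$, each feature occurs in one or two instances, and each instance has at most $d_0$ features.*

*Fix $k\ge3$. Given a $k$-circle-layered graph with $m$ edges and $K\ge1$ vertices of $V_0$, one can build in $O(m\log m)$ time a plain data set with $N\ge m$. For some $B=O(K\log m)$, it is $B$-dense if one of the given vertices lies on a $k$-cycle, and $B$-sparse otherwise.*

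For L2-loss with the default $C=1$, one may take $c=1/2$. On plain data $\|Z\|^2\le2c^2d_0$, so (1) and its dual both have bounded condition numbers.

Splitting $V_0$ into groups gives our main result, proved in Appendix A.5.

**Theorem 4.2.** *Assume the $k$-Cycle Hypothesis, and let $0<\eta\le\gamma\le1$. No randomized algorithm distinguishes $N^\gamma$-sparse from $N^\gamma$-dense plain data sets in $O(N^{1+\gamma-\eta})$ time. In particular, none distinguishes density at most $\delta$ from density at least $1-\delta$ in $O(N^{2-\eta})$ time.*

For L2-loss, Theorem 3.1 solves the same problem in $O(N^{1+\gamma})$ time, so the exponent is tight for every $\gamma$.

The result also applies to certificates like that of Lin et al. (2026). Consider any procedure that returns a valid upper bound on the density and counts as zero all features confined to instances of margin at least $1+\Delta$. For $\log_2(1/\Delta)=N^\gamma$, it separates the two cases above. Under the hypothesis, it therefore needs $(N\log(1/\Delta))^{1-o(1)}$ time, whichever solver it uses.

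### 4.2 Circuits: Detecting a Cycle Through One Sign

Put $\varepsilon=2^{-20}$. A *circuit* is a sequence of gates $\nu=0,1,2,\dots$ with values $t_\nu$. Write $p_\nu=\max(t_\nu,0)$ and $q_\nu=\max(-t_\nu,0)$. We require $t_0=1$ and

$$t_\nu=\varepsilon\sum_{\nu'<\nu}\big(A^+_{\nu\nu'}\,p_{\nu'}+A^-_{\nu\nu'}\,q_{\nu'}\big)\qquad(\nu\ge1),\tag{3}$$

where $A=[A^+\ A^-]$ is an integer matrix whose absolute row and column sums are at most 8. Row 0 of $A$ is zero.

**Lemma 4.3.** *Given the graph and vertices of Theorem 4.1, one can build in $O(m\log m)$ time a circuit with at least $m$ gates whose last gate satisfies $|t_{\rm out}|\ge2^{-O(K\log m)}$. Moreover, $t_{\rm out}>0$ if and only if one of the given vertices lies on a $k$-cycle.*

The proof, in Appendix A.2, combines two known devices. The entry and exit chains of Potechin and Shallit (2018) turn cycles into paths of one particular length. In our circuit, the number of these paths is one digit of a long number. The folding map used by Telgarsky (2016) then exposes that digit.

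### 4.3 Quadratic Programs: Evaluating a Circuit Without Feedback

The main obstacle is that the Hessian of a quadratic program is symmetric. If a gate depends on its input, it also pulls on that input. One can suppress this feedback by weights that decay exponentially along the circuit, as in Fearnley et al. (2024), but that is incompatible with bounded data and a bounded condition number.

We instead cancel the feedback exactly by keeping both $p_\nu$ and $q_\nu$ as variables. Let $v=(p,q)$, $J=[I\ \ {-I}]$ and $t(v)=e_0+\varepsilon Av$, where $e_0$ is the unit vector of gate 0. Define

$$\mathcal E(v)=\tfrac12\|p-q-t(v)\|^2+p^Tq.\tag{4}$$

The last term is the usual complementarity penalty (Cottle et al., 1992). For $v\ge0$ we have $\mathcal E(v)\ge0$. By induction over the gates, equality holds exactly when $v$ lists the true values of the circuit.

Although $p^Tq$ is not convex, the sum in (4) is. Expanding it gives

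$$\mathcal E(v)=\tfrac12v^TH_0v-(p_0-q_0)+\tfrac12,\qquad H_0=I-\varepsilon(A^TJ+J^TA)+\varepsilon^2A^TA.\tag{5}$$

The integer matrices $A^TJ+J^TA$ and $A^TA$ have absolute row sums at most 24 and 64. Hence each row of $H_0-I$ has at most 88 nonzeros and absolute sum at most $25\varepsilon$.

### 4.4 Binary Data: Realizing a Quadratic Program

In an SVM dual every linear coefficient is the same, and binary instances of one class have nonnegative inner products. Helper instances that are always support vectors remove both restrictions. Call a feature *private* if it occurs in only one instance. The next lemma is proved in Appendix A.3.

**Lemma 4.4.** *Let $\sigma\ge0$, $D\ge3$ and $L\ge\max(\sigma,1)$ be integers. Let $H$ be a symmetric integer matrix with $H_{ii}\ge2D^2L$. Suppose each row has at most $D-1$ off-diagonal nonzeros, each of absolute value at most $L$. Let $\beta$ have entries in $\{-1,0,1\}$, and let $v^*$ minimize $\frac12v^THv-\beta^Tv$ over $v\ge0$.*

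*Then $v^*\le e$, and there is an explicit 0/1 data set with positive labels, in which every feature occurs at most twice, such that:*

1. *Each variable $i$ has one main instance and at most $D+1$ helper instances.*
2. *Main instance $i$ has at most $H_{ii}+(D+1)L$ features, at least $H_{ii}-2D^2L$ of which are private. Each helper has at most $D^2L$ features.*
3. *Conditions (2) have a solution $\alpha^*\le e/L$ that satisfies, on main instances,*

$$\alpha_i^*=v_i^*/D,\qquad(\overline Q\alpha^*-e)_i=(Hv^*-\beta)_i/D.$$

To obtain Theorem 4.1, we copy the output of the circuit to many extra variables with large diagonal entries. Their instances own almost all the features, and the sign of the output decides whether they are support vectors.

## 5 PERTURBED DATA: NEARLY LINEAR TIME SUFFICES

Our hard data sets rely on exact relations among feature values. In the spirit of smoothed analysis (Spielman and Teng, 2004), we show that a little noise removes the difficulty. The proof is in Appendix A.6.

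**Theorem 5.1.** *Consider L2-loss with fixed rational $C$, fixed labels, and a fixed pattern of $N$ stored entries. Let $\phi\ge1$, and let $Q$ be an integer with $6\phi N^3\le Q\le N^{O(1)}$. Suppose the stored values are independent multiples of $1/Q$ in $[-1,1]$, and each lies in any interval of length $x\ge1/Q$ with probability at most $\phi x$.*

*With probability at least $1-1/N$, every margin differs from one by at least $N^{-O(1)}$, and every feature occurring in an instance of margin below one has $|w_j^*|\ge N^{-O(1)}$.*

*Consequently, Algorithm 1 with $B=O(\log N)$ finds the exact zero pattern in $O(\kappa N\log N)$ expected time, with probability at least $1-2/N$.*

On such data the only zeros are those described by Moore and DeNero (2011), and an inverse-polynomial tolerance $\Delta$ certifies all of them.

## 6 CONCLUSIONS

Under the $k$-Cycle Hypothesis, measuring the density of a well-conditioned L2-loss SVM takes essentially quadratic time in the worst case, although training takes nearly linear time. Allowing a large error in the density does not help, while perturbing the data does.

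The results have limits. The lower bound is conditional, and our constant $d_0$ exceeds $2^{40}$; we have not tried to reduce it. We report no experiments. For L1-loss we prove only the lower bound, and a matching algorithm for general data remains open.

## A PROOFS

### A.1 Proof of Theorem 3.1

We first analyze the process without freezing. Here $u$ denotes the current iterate, including the increment $d$, and $g$ and $\omega$ are its current gradient and image. Let

$$F_t(u)=\tfrac12u^TMu-2^tbe^Tu,\qquad\Gamma_t(u)=F_t(u)-F_t(2^t\xi^*).$$

The point $2^t\xi^*$ minimizes $F_t$ over $u\ge0$, and $\Gamma_{t+1}(2u)=4\Gamma_t(u)$.

*One step.* We use the standard argument for randomized coordinate descent (Richtárik and Takáč, 2014). Put $y=2^t\xi^*-u$. Moving coordinate $i$ by $y_i/\kappa$ is feasible and changes $F_t$ by at most $(g_iy_i+by_i^2/2)/\kappa$. Since $M\succeq bI$, these bounds sum to at most $-\Gamma_t(u)/\kappa$.

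The actual step minimizes $F_t$ over nonnegative integer values of $u_i$. It never increases $F_t$, and it loses at most $P/8$ against the best real value. Hence

$$\mathbb E[\Gamma_t(u^{\rm new})\mid u]\le\Big(1-\frac1{\kappa\ell}\Big)\Gamma_t(u)+\frac P8 .$$

*All stages.* Let $G_t$ be the gap at the end of stage $t$. Then $G_0\le b\ell/2$ and

$$\mathbb EG_t\le4\exp(-3)\,\mathbb EG_{t-1}+\kappa\ell P/8.$$

By induction, $\mathbb EG_t\le\kappa\ell P$. By Markov's inequality, with probability at least $1-1/N$ we have $G_t\le NT\kappa\ell P$ for all $t<T$. Assume this event.

Throughout each stage $t$, monotonicity and strong convexity give

$$\|u-2^t\xi^*\|\le\rho:=\sqrt{8NT\kappa\ell P}.$$

Put $g^*=M\xi^*-be$, $\omega^*=Z^T\xi^*$ and $E=\lceil\ell P\rho\rceil$. We have $\|Z\|^2\le\|M\|\le\ell P$. Therefore every entry $x$ of $u,g,\omega$ and the corresponding entry $x^*$ of $\xi^*,g^*,\omega^*$ satisfy, at all times,

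$$|x-2^tx^*|\le E.\tag{6}$$

*Freezing changes no update.* Take $\Theta=(P+3)E$. If $|x|>\Theta$ at some time, then by (6) we have $x^*\ne0$. At all later times, $x$ has the sign of $x^*$ and $|x|>(P+1)E$. Now use $\xi^*,g^*\ge0$ and $\xi_i^*g_i^*=0$.

- If $u_i$ is frozen, then $g_i^*=0$, so $|g_i|\le E$. The step has size at most $E<u_i$, and the projection is inactive.
- If $g_i$ is frozen, then $\xi_i^*=0$, so $u_i\le E<g_i/M_{ii}$. The step sets $u_i$ to zero.

In particular, $u_i$ and $g_i$ are never both frozen. These are the updates made by Algorithm 1, so by induction it follows the process analyzed above.

*Output.* A frozen entry has $x^*\ne0$, which gives the two right inclusions. If $|w_j^*|\ge2^{-B}$, then $|\omega_j^*|\ge2^{-B}/a$. If $z_i^Tw^*\ge1+2^{-B}$, then $g_i^*\ge2^{-B}$. By (6), these entries are frozen by the last stage provided that $2^{T-B}>a(\Theta+E)$. Since $\Theta$ and $E$ are polynomial in $N$ and $T$, some $T=B+O(\log N)$ suffices.

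*Cost.* We have $\|d\|\le2\rho$, so all stored integers are bounded by $N^{O(1)}$. Outside the good event, the algorithm may abort if these bounds fail or if some $u_i$ and $g_i$ are both frozen. A step takes $O(N/\ell)$ expected time, so a stage takes $O(\kappa N)$.

*Exactness.* Let $S=\{i:\xi_i^*>0\}$. From $M_{SS}\xi_S^*=be$ we get

$$w^*=aZ_S^TM_{SS}^{-1}e=a(bI+aZ_S^TZ_S)^{-1}Z_S^Te.$$

The two inverted matrices are positive definite integer matrices with eigenvalues at most $\ell P$. One of them has order at most $r$. By Cramer's rule, the entries of $w^*$, and hence all margins, have a common denominator at most $(\ell P)^r$. Every nonzero weight and every nonzero value of $z_i^Tw^*-1$ thus has absolute value at least $(\ell P)^{-r}$. □

### A.2 Proof of Lemma 4.3

Redirect the edges entering $V_0$ to a copy $V_k$ of $V_0$. Let $u_1,\dots,u_K$ be the given vertices, let $u_1',\dots,u_K'$ be their copies, and let $W_{ij}$ count the paths from $u_i$ to $u_j'$. Then $K\le m$ and $\sum_{i,j}W_{ij}\le m^k$. We must decide whether some $W_{ii}$ is positive. Put

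$$h=\lceil\log_2m\rceil,\qquad d=kh+1,\qquad\mu=\varepsilon^d,$$

so that $\mu m^k\le1/8$.

*Storing the counts as digits.* Replace the edges leaving each vertex by an out-tree with out-degrees at most two and one leaf per edge, all leaves at depth $h$. Replace the edges entering each vertex by an in-tree in the same way. Identify the two leaves belonging to each edge. Every edge becomes a path of length $2h$, and there are between $m$ and $O(mh)$ nodes.

Add an entry chain and an exit chain, each a directed path with nodes $0,\dots,dK$. Join node $di$ of the entry chain to $u_i$, and join $u_j'$ to node $dj$ of the exit chain. All in-degrees and out-degrees are at most two.

The source is the first entry node, and the sink is the last exit node. A path from the source to the sink through $u_i$ and $u_j'$ has length $T_0+d(i-j)$, where $T_0=dK+2kh+2$.

Make the source gate 0. Make every other node, in topological order, a gate equal to $\varepsilon$ times the sum of the $p$-values of its predecessors. The sink then has value

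$$x=\sum_{i,j}W_{ij}\,\varepsilon^{T_0+d(i-j)}\in[0,1/8].$$

Let $F=20(T_0-d)$, so that $2^Fx=\sum_{i,j}W_{ij}\mu^{1+i-j}$. The terms with $i<j$ are integers. Hence the fractional part of $2^Fx$ is

$$\theta=\sum_{i\ge j}W_{ij}\,\mu^{1+i-j}\le1/8.$$

If some $W_{ii}>0$, then $\theta\ge\mu$. Otherwise $\theta\le\mu^2m^k\le\mu/8$.

*Reading the digit.* Let $\psi(y)=1-4\operatorname{dist}(y,\mathbb Z)$. This function satisfies $\psi(2y)=2|\psi(y)|-1$. Let $o_0$ be gate 0, and add a chain of gates $o_i$ of value $\varepsilon^i$ for $1\le i\le F+1+d$. Then add gates $f_0,\dots,f_F$ with

$$t_{f_0}=\varepsilon(p_{o_0}-4p_{\rm sink}),\qquad t_{f_{i+1}}=\varepsilon(2p_{f_i}+2q_{f_i}-p_{o_{i+1}}).$$

By induction, $t_{f_i}=\varepsilon^{i+1}\psi(2^ix)$. In particular, $t_{f_F}=\varepsilon^{F+1}(1-4\theta)>0$. The last gate is

$$t_{\rm out}=\varepsilon\,(p_{o_{F+1}}-p_{f_F}-2p_{o_{F+1+d}})=\varepsilon^{F+2}(4\theta-2\mu).$$

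It has the required sign, and $|t_{\rm out}|\ge\varepsilon^{F+2+d}$ with $F+d=O(K\log m)$. All absolute row and column sums of $A$ are at most 5, and there are $O(m\log m)$ gates. □

### A.3 Proof of Lemma 4.4

The matrix $H$ is strictly diagonally dominant, so $v^*$ exists and is unique. If its largest entry $v_i^*$ is positive, then $(Hv^*)_i=\beta_i\le1$. This gives

$$\max_iv_i^*\le\frac1{2D^2L-DL}\le\frac1{D^2L}.\tag{7}$$

*The data.* Write $i\sim j$ if $i\ne j$ and $H_{ij}\ne0$. Attach exactly $D-\beta_i$ helpers to main instance $i$. For each pair $i\sim j$, one helper is attached to both; every other helper is attached to a single main instance. This is possible because $D-\beta_i\ge D-1$. Assign distinct features as follows.

- A helper shares $DL$ features with each main instance to which it is attached. Private features bring its total to $D^2L-\sigma$, which is at least $2DL$.
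- Main instances $i\sim j$ share $H_{ij}+L\in[0,2L]$ features.
- Private features bring the total of main instance $i$ to $H_{ii}+(D-\beta_i)L-\sigma$, which is at least $H_{ii}$.

A main instance has at most $(D+1)DL+2(D-1)L\le2D^2L$ shared features. Thus the last step is possible, and claims 1 and 2 hold.

*The dual solution.* For main instances $i$ and helpers $h$, set

$$\alpha_i^*=\frac{v_i^*}D,\qquad\alpha_h^*=\frac1{D^2L}\Big(1-DL\sum_{i\text{ attached to }h}\alpha_i^*\Big).$$

By (7), all these numbers lie in $[0,1/L]$. Since $\overline Q_{hh}=D^2L$, we have $(\overline Q\alpha^*-e)_h=0$ for every helper.

The helpers of $i$ contribute

$$DL\sum_{h\text{ attached to }i}\alpha_h^*=\frac{D-\beta_i}D-(D-\beta_i)L\alpha_i^*-L\sum_{j\sim i}\alpha_j^*$$

to $(\overline Q\alpha^*)_i$. The main instances contribute

$$\big(H_{ii}+(D-\beta_i)L\big)\alpha_i^*+\sum_{j\sim i}(H_{ij}+L)\alpha_j^*.$$

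Adding the two expressions and subtracting one gives $(Hv^*-\beta)_i/D$. The optimality conditions of $v^*$ now imply (2). □

### A.4 Proof of Theorem 4.1

For L2-loss with $C=C_1/C_2$, where $C_1,C_2$ are positive integers, take $c=1/(2C_1)$. By the scaling rule of Section 3.1, it suffices to build 0/1 data for the integer $\sigma=1/(2Cc^2)=2C_1C_2$. Scaling back preserves the margins and only enlarges the weights. For L1-loss, take $c=1$ and $\sigma=0$. Set

$$D=100,\qquad\lambda=2^{40}\max(\sigma,\lceil1/C\rceil),\qquad L=25\varepsilon\lambda,\qquad\Lambda=\lambda(1+\lceil400/\delta\rceil).$$

None of these constants depends on $k$.

*Copying the output.* Take the circuit of Lemma 4.3, and let $R$ be the least power of two that is at least its number of gates. Append a complete binary tree with $R$ leaves, rooted at the output gate. Each new gate has value $\varepsilon(p-q)$, where $p,q$ belong to its parent. The enlarged circuit has at most $3R$ gates. All leaves have the same value $\tau$, which has the sign of $t_{\rm out}$ and satisfies $|\tau|\ge2^{-O(K\log m)}$.

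Add a variable $s_\nu\ge0$ for each leaf $\nu$. With $H_0$ from (5) for the enlarged circuit, define

$$\Phi(v,s)=\frac\lambda2v^TH_0v-(p_0-q_0)+\sum_{\text{leaves }\nu}\Big(\frac\Lambda2s_\nu^2-s_\nu(p_\nu-q_\nu)\Big).$$

The first two terms equal $(\mathcal E(\lambda v)-\frac12)/\lambda$. Over $v\ge0$, they are minimized by the vector $v^\circ$ of true circuit values divided by $\lambda$. Call their minimum $\Phi_0$.

*Applying Lemma 4.4.* The Hessian of $\Phi$ is an integer matrix because $\lambda\varepsilon^2$ is an integer. Each row has at most 89 off-diagonal nonzeros, all bounded by $L$. Each diagonal entry is at least $\lambda/2\ge2D^2L$.

Lemma 4.4 therefore gives a data set with at most $d_0=2\Lambda$ features per instance, and it is built in $O(R)=O(m\log m)$ time. Since $\alpha^*\le e/L\le Ce$, its dual solution is also valid for L1-loss.

Call a feature *controlled* if it is private to the main instance of some $s_\nu$. There are at least $R(\Lambda-\lambda)\ge400R\lambda/\delta$ controlled features.

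Every other feature occurs in one of at most $6R$ main instances of circuit variables, each of size at most $2\lambda$, or in one of at most $707R$ helpers, each of size at most $\lambda/2$. These account for at most $400R\lambda$ features. Hence at least $(1-\delta)n$ features are controlled, and $N\ge m$.

*Case $\tau<0$.* At $(v^\circ,0)$, the derivative of $\Phi$ in each $s_\nu$ is $|\tau|/\lambda>0$. This point therefore satisfies the optimality conditions. By Lemma 4.4, the instance of each $s_\nu$ has margin $1+|\tau|/(D\lambda)$. The data set is $B$-sparse for some $B=O(K\log m)$.

*Case $\tau>0$.* Automorphisms of the binary tree preserve $\Phi$ and act transitively on the leaves. Since the minimizer is unique, all its $s_\nu$ have a common value $s^*$. Evaluating $\Phi$ at $v=v^\circ$ and $s_\nu=\tau/(\lambda\Lambda)$ gives

$$\min\Phi\le\Phi_0-\frac{R\tau^2}{2\lambda^2\Lambda}.$$

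At the minimizer, Lemma 4.4 gives $p_\nu\le1$, so $\min\Phi\ge\Phi_0-Rs^*$. Each controlled feature thus has weight

$$\frac{s^*}D\ge\frac{\tau^2}{2D\lambda^2\Lambda}.$$

The data set is $B$-dense for some $B=O(K\log m)$.

Finally, to have both classes present, add a copy of the data with negative labels on fresh features. The two copies are independent problems with opposite optima, so both conclusions are preserved. □

### A.5 Proof of Theorem 4.2

Suppose such an algorithm exists. Fix any $k\ge3$ and a $k$-circle-layered graph with $m$ edges. Split $V_0$ into groups of at most $K$ vertices, where $K$ is a small enough constant multiple of $m^\gamma/\log m$. There are $O(m^{1-\gamma}\log m)$ groups.

For each group, Theorem 4.1 gives a plain data set with $m\le N=O(m\log m)$ and $B\le m^\gamma\le N^\gamma$. It is $N^\gamma$-dense if the group meets a $k$-cycle, and $N^\gamma$-sparse otherwise. Run the algorithm $O(\log m)$ times on each data set and take the majority answer.

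Since $\eta\le\gamma$, the total time, including the constructions and color coding, is

$$m^{1-\gamma}\cdot m^{1+\gamma-\eta}\cdot\log^{O(1)}m=O(m^{2-\eta/2}).$$

This holds for every fixed $k$, contradicting the hypothesis. The last assertion is the case $\gamma=1$. □

### A.6 Proof of Theorem 5.1

We use the following fact: adding a linear term $y^Tx$ to a $\mu$-strongly convex function moves its minimizer over a convex set by at most $\|y\|/\mu$. Put

$$\eta=\frac1{6\phi N^3},\qquad\bar\kappa=1+2CN,\qquad\zeta=\frac{C\eta}{\bar\kappa}.$$

*Margins.* Let $w'$ be the optimum without instance $i$. It is independent of $z_i$. The event $|z_i^Tw'-1|\le\eta$ requires $|w_j'|\ge1/(2n)$ for some stored position $j$ of row $i$. Choose this position using only $w'$, and condition on all entries except $Z_{ij}$. The event then confines $Z_{ij}$ to an interval of length $4n\eta$, so it has probability at most $4n\phi\eta$.

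The vector $w^*$ minimizes the objective without instance $i$ plus the term $-\alpha_i^*z_i^Tw$. Hence $\|w^*-w'\|\le\alpha_i^*\|z_i\|$, which gives

$$|z_i^Tw'-1|\le\bar\kappa\,|z_i^Tw^*-1|.$$

Except with probability $4\ell n\phi\eta$, all margins thus differ from one by at least $\eta/\bar\kappa$. In that case every positive $\alpha_i^*$ is at least $2\zeta$.

*Weights.* Let $y$ be column $j$ of $Z$, and let $\alpha'$ be the dual optimum without that column. It is independent of $y$. The vector $\alpha^*$ minimizes that dual objective plus the term $w_j^*y^T\alpha$, so

$$\|\alpha^*-\alpha'\|\le2C\|y\|\,|w_j^*|.$$

Since $w_j^*=y^T\alpha^*$, both $\|\alpha^*-\alpha'\|$ and $|y^T\alpha'|$ are at most $\bar\kappa|w_j^*|$.

Suppose $|w_j^*|\le\zeta\eta/\bar\kappa$ although column $j$ has a stored position $i$ with $\alpha_i^*\ge2\zeta$. Then $\alpha_i'\ge\zeta$ and $|y^T\alpha'|\le\zeta\eta$. Choose the stored position with the largest $\alpha_i'$, and condition on all other entries. The remaining entry is confined to an interval of length $2\eta$, which has probability at most $2\phi\eta$.

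The total failure probability is at most $4\ell n\phi\eta+2n\phi\eta\le1/N$. Finally, multiply the data by $Q$ and divide $C$ by $Q^2$. The data become integral, $\kappa$ and the margins are unchanged, and the nonzero weights remain at least $N^{-O(1)}$. Theorem 3.1 with $B=O(\log N)$ completes the proof. □
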